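# Nearly Tight Regret Bounds for One-Point Distributed Online Non-convex Optimization in High Dimension: A Phase Transition in the Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed online optimization of Lipschitz non-convex functions on $\mathbb R^d$. Each of $N$ agents sees one exact function value per round, and each objective moves by at most $\theta$ per round in the supremum norm. The regret is the accumulated squared gradient of the ball-smoothed local objectives. Normalize the Lipschitz constant and the smoothing radius to one. For $d$ above an absolute constant, $d^{-A}\le\theta\le1$ and long horizons, we show that the minimax regret per agent and round is
$$\min\{1,\ \sqrt{d\theta},\ d\theta^{2/3}\}$$
up to a factor $O_A(\log^{1/3}d)$. When $\theta\ge d^{-3}\log^2d$, the factor is an absolute constant and one-point residual feedback attains the rate. The lower bound allows randomization, arbitrary queries and unlimited communication. In a fixed, sufficiently large dimension, with accumulated variation of order $\sqrt T$, the optimal regret is $T^{2/3-\Theta(1/d)}$, whereas Wang, Mo, Zuo and Zheng state $T^{3/4}$. For sufficiently slow drift, the same characterization holds for the network-average objective on every connected graph, with $\theta/N$ in place of $\theta$.

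## 1. Introduction

When an objective changes after every evaluation, its gradient must be estimated from one value per round. The classical one-point estimator [2] has a large variance. The one-point residual feedback (ORF) estimator reduces it by subtracting the previous observation [3]. For Lipschitz non-convex objectives, Zhang et al. [4] bounded the regret of ORF, defined as the accumulated squared gradient of a smoothed objective. Related one-point methods for smooth objectives appear in [5,6].

Wang, Mo, Zuo and Zheng [1] consider this regret over a network. Their Theorem 3 states the bound $O(\max\{T^{3/4},T^{1/4}\Theta_T,T^{-1/4}\Theta_T^2\})$, where $\Theta_T$ is the accumulated variation in the supremum norm. We ask how far this bound can be improved by any algorithm.

For a fixed objective, an $\varepsilon$-stationary point of the ball smoothing can be found with $O(d^{3/2}\varepsilon^{-4})$ values [7], or $O(d^{3/2}\varepsilon^{-3})$ with variance reduction [8]. The weaker Goldstein criterion needs only $O(d\varepsilon^{-3})$ values [9]. The recent lower bounds [10,11,12] concern a fixed objective and Goldstein or ordinary stationarity. We know of no published lower bound for the regret of [1].

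The usual lower-bound method under a variation budget hides a new instance behind observation noise in each block of rounds [13]. Here there is no observation noise. Moreover, when the drift is slow, an agent can repeat old queries and cancel any fixed roughness of the objective. We therefore hide all the information in a landscape that never changes, and spend the drift on a publicly known term that forces the agent to travel across it. The contributions are the following.

**1.** In contrast to [1,4], we prove lower bounds for all algorithms (Theorem 1). For $d$ above an absolute constant, polynomially small drift and long horizons, they determine the minimax regret up to $O(\log^{1/3}d)$. The exponent of $\theta$ changes from $1/2$ to $2/3$ at $\theta=d^{-3}$.

**2.** We show that ORF matches the lower bound up to a constant when $\theta\ge d^{-3}\log^2d$ (Theorem 2). The proof uses curvature along random directions instead of the smoothness constant used in [4,7]. This is in the spirit of the Hessian-trace analysis of [14].

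**3.** For slower drift, we adapt the variance reduction of [8,15] to one query per round on a network (Theorem 3). In every fixed dimension $d\ge2$, it replaces the $T^{3/4}$ of [1] by $T^{2d/(3d+1)}$ when $\Theta_T$ is of order $\sqrt T$. For large $d$, this exponent is optimal to within $O(1/d)$. For sufficiently slow drift, the method also gains a factor $N^{2/3}$ on the network-average objective.

All results concern the unconstrained problem, for the reason given in Remark 1. Section 2 states the model, and Section 3 proves the lower bounds. Sections 4 and 5 treat fast and slow drift.

**Notations:** $\mathbb B$ is the Euclidean unit ball. The random vectors $u$ and $v$ are uniform on the unit sphere and the unit ball of $\mathbb R^d$, respectively. For a random variable, $\|\cdot\|_{L^k}$ is its $L^k$ norm. The positive constants $c,C$ may change between lines, and they are absolute unless they carry a parameter as a subscript. We write
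$$\Psi_d(\theta)=\min\{1,\sqrt{d\theta},d\theta^{2/3}\}.$$

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

Let $d\ge2$. The agents $1,\dots,N$ are the vertices of a known connected undirected graph of diameter $D$. Agent $i$ has $L_0$-Lipschitz objectives $f_1^i,\dots,f_T^i:\mathbb R^d\to\mathbb R$, fixed before the game. Their smoothings are $F_t^i(x)=\mathbb Ef_t^i(x+\delta v)$.

We take $L_0=\delta=1$. The general case follows on replacing $f(x)$ by $f(\delta x)/(L_0\delta)$. This divides the parameters $\theta,\Delta$ below by $L_0\delta$ and the regret by $L_0^2$.

**Assumption 1.** There are known numbers $0<\theta\le1$ and $\Delta\ge1$ such that, for all $i$ and $t$:

(a) $\sup_x|f_{t+1}^i(x)-f_t^i(x)|\le\theta$;

(b) $f_1^i(0)-\inf_xf_1^i(x)\le\Delta$.

As in [1,5], the drift is bounded uniformly in time, and the accumulated variation is $\Theta_T=NT\theta$. We set $f_t^i=f_T^i$ for $t>T$.

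In round $t$, agent $i$ chooses a decision $x_t^i$ and a query point. It observes the exact value of $f_t^i$ at the query point, and then exchanges arbitrary messages with its neighbors. The lower bounds allow any query point. Our algorithms query at distance one from the decision, as in [1].

**Definition 1.** With $\bar F_t=\frac1N\sum_iF_t^i$, the local and global regrets are
$$R^T_{\rm loc}=\sum_{t=1}^T\sum_{i=1}^N\mathbb E\|\nabla F_t^i(x_t^i)\|^2,\qquad R^T_{\rm glob}=\sum_{t=1}^T\sum_{i=1}^N\mathbb E\|\nabla\bar F_t(x_t^i)\|^2 .$$
The minimax values $\mathcal R_{\rm loc}$ and $\mathcal R_{\rm glob}$ are $\inf\sup R^T/(NT)$. The infimum is over randomized algorithms, and the supremum is over objectives satisfying Assumption 1.

The local regret is the one in [1, Theorem 3]. The global regret measures stationarity for the objective that the network minimizes jointly.

**Remark 1.** We depart from the wording of [1] in two places. First, [1] describes the smoothing as a spherical average, but its unbiasedness lemma holds for the ball average used here. Second, [1] restricts decisions to a bounded set. On such a set, a fixed linear objective of unit slope has $\Theta_T=0$ and $R^T_{\rm loc}=NT$ for every algorithm. Thus [1, Theorem 3] needs a further hypothesis. We follow [4] and take unconstrained objectives that are bounded below.

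### 2.2. Preliminaries

**Lemma 1** (see [16, Chapter 5]). Let $X$ be uniform on a sphere or ball of radius at most one in $\mathbb R^m$, and let $\phi$ be 1-Lipschitz. Then
$$\mathbb P(|\phi(X)-\mathbb E\phi(X)|\ge t)\le2e^{-cmt^2}.$$
In particular, $\|\phi(X)-\mathbb E\phi(X)\|_{L^8}\le C/\sqrt m$.

The use of this inequality for zeroth-order estimators follows [17].

**Lemma 2.** For each agent, $\nabla F_t(x)=\mathbb E\nabla f_t(x+v)=d\,\mathbb E[f_t(x+u)u]$. Moreover, $\|\nabla F_t\|\le1$ and
$$\|\nabla F_t(x)-\nabla F_{t'}(x')\|\le\sqrt d\,\big(\|x-x'\|+\theta|t-t'|\big).$$

*Proof.* The first identity follows by differentiating under the expectation, and it gives $\|\nabla F_t\|\le1$. The second is [2, Lemma 2.1]. For a scalar random variable $Y$ and a unit vector $e$, Cauchy–Schwarz gives $\mathbb E[Y\langle u,e\rangle]\le\|Y\|_{L^2}/\sqrt d$. Apply this to $Y=f_t(x+u)-f_{t'}(x'+u)$. ∎

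## 3. Lower Bounds for Distributed One-Point Algorithms

Throughout this section $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. Put $d'=\lfloor(d-1)/4\rfloor$ and $n=d-1-2d'\ge d/3$. Write a point as
$$x=(z,s),\qquad z=(\xi,y)\in\mathbb R^n\times\mathbb R^{2d'},\qquad s\in\mathbb R,$$
and split $v$ in the same way. Given $v_s$, the vector $v_z$ is uniform on a centered ball in $\mathbb R^{d-1}$.

By Lemma 1, we can fix an absolute constant $\lambda\le1/100$ such that, given $v_s$, every $\lambda$-Lipschitz function of $v_z$ has mean absolute deviation at most $1/(8\sqrt d)$. A small absolute constant $\kappa$ will be chosen afterwards.

### 3.1. A Function That Hides Its Smoothed Gradient

Fix an integer $q\ge1$, and identify $\mathbb R^{2d'}$ with $\mathbb C^{d'}$. The symmetric $q$-tensors over $\mathbb C^{d'}$ form a real Euclidean space of dimension
$$M=M_q=2\binom{d'+q-1}{q}.$$
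Let $\beta:[0,\infty)\to[0,1]$ be a fixed smooth function that is zero on $[0,1/8]$ and one on $[1/4,\infty)$. Define
$$\varphi(y)=\beta(\|y\|)\,(y/\|y\|)^{\otimes q}\in\mathbb R^M .$$

If the law of $y$ is unitarily invariant, then
$$\mathbb E[\varphi(y)\otimes\varphi(y)]=\mathbb E[\beta(\|y\|)^2]\,I/M, \tag{1}$$
where this and all later tensor products are real. Indeed, the unitary group acts irreducibly on symmetric tensors, so the Hermitian second moment is scalar by Schur's lemma. The complex bilinear second moment vanishes by phase invariance.

Fix $\rho\in[M^{-1/2},1]$. Let $G\in\mathbb R^n\otimes\mathbb R^M\otimes\mathbb R^M$ and $\zeta\in\mathbb R^n$ have independent standard Gaussian entries. Put
$$W=G+\sqrt{\rho^2-1/M}\;\zeta\otimes I,\qquad w_\alpha=\langle W,e_\alpha\otimes I\rangle/M .$$
Then $w\sim\mathcal N(0,\rho^2I_n)$. With $a=\kappa q^{-3}$ and $\varepsilon=a\rho$, define
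$$h(z)=\frac a{\sqrt n}\big\langle W,\ \xi\otimes\varphi(y)\otimes\varphi(y)\big\rangle,\qquad \bar w=\Big(\frac{a}{\sqrt n}\,w,\,0\Big)\in\mathbb R^{d-1}.$$
Call $h$ *regular* if $\|\nabla h\|\le\lambda$ and $\|\nabla^2h\|\le\lambda$ on $3\mathbb B$, and $\|\bar w\|\le2\varepsilon$.

**Lemma 3.** For sufficiently small $\kappa$, the following statements hold.

(a) The function $h$ is regular with probability at least $0.9$.

(b) For every realization of $W$,
$$\mathbb E[h(v_z)\mid v_s]=0,\qquad \mathbb E[\nabla h(v_z)\mid v_s]=\mu(v_s)\bar w.$$
Here $\mu$ is a deterministic function with values in $[0,1]$, and $\bar\mu:=\mathbb E\mu(v_s)\ge1/4$.

(c) If $\hat w$ is computed from at most $K=n/(10\rho^2)$ adaptively chosen exact values of $h$, then $\mathbb P(\|\hat w-\bar w\|\le\varepsilon/2)\le0.1$.

*Proof.* (a) On $3\mathbb B$, the derivatives of $\xi\otimes\varphi(y)\otimes\varphi(y)$ of order at most three in unit directions have norm at most $Cq^3$. The contraction of this tensor with $I$ is $\beta(\|y\|)^2\xi$, whose corresponding derivatives are bounded by $C$. Hence every such derivative of $h$ has standard deviation at most $C\kappa/\sqrt n$.

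Consider the Gaussian processes $\langle\nabla h(z),e\rangle$ and $\langle\nabla^2h(z)e,e'\rangle$, indexed by $(z,e,e')\in3\mathbb B\times\mathbb B\times\mathbb B$. Their $L^2$ increments are at most $C\kappa/\sqrt n$ times the Euclidean distance. By the Sudakov–Fernique inequality [16, Chapter 7], their expected suprema are at most $C\kappa\sqrt{d/n}\le C\kappa$. Now use Markov's inequality and $\mathbb P(\|w\|^2>4n\rho^2)\le1/n$.

(b) Both $h$ and $\nabla_yh$ are odd in $\xi$, so their conditional means vanish. For $\nabla_\xi h$, use (1) with $\mu(v_s)=\mathbb E[\beta(\|v_y\|)^2\mid v_s]$. Since $\|v_y\|\le1$ and $\mathbb E\|v_y\|^2=2d'/(d+2)\ge1/3$, we have $\bar\mu\ge1/3-1/16\ge1/4$.

(c) Condition on the estimator's randomness and on its transcript, whose queries are $(\xi_l,y_l)$. Each observation is linear in $W$, and each query is determined by earlier observations. By induction, the posterior of $W$ is the Gaussian law obtained by treating the realized queries as fixed. Let
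$$S=\operatorname{span}\{\xi_l\otimes\varphi(y_l)\otimes\varphi(y_l)\},\qquad U=\operatorname{span}\{\xi_l\otimes\varphi(y_l)\},$$
and let $P_S,P_U$ be the orthogonal projections onto these spaces.

Under the prior, every fixed tensor $X$ satisfies
$$\operatorname{Cov}(w_\alpha,\langle W,X\rangle)=\rho^2\langle e_\alpha\otimes I,X\rangle,\qquad \operatorname{Var}\langle W,X\rangle\ge\|X\|^2 .$$
The observations therefore reduce the variance of $w_\alpha$ by
$$\sup_{0\ne X\in S}\frac{\operatorname{Cov}(w_\alpha,\langle W,X\rangle)^2}{\operatorname{Var}\langle W,X\rangle}\le\rho^4\|P_S(e_\alpha\otimes I)\|^2 .$$
The key observation is that $S\subseteq U\otimes\mathbb R^M$. As $e_\alpha\otimes I=\sum_l(e_\alpha\otimes e_l)\otimes e_l$, this gives
$$\sum_\alpha\|P_S(e_\alpha\otimes I)\|^2\le\sum_{\alpha,l}\|P_U(e_\alpha\otimes e_l)\|^2=\dim U\le K .$$
So the posterior covariance $\Gamma$ of $w$ satisfies $\Gamma\preceq\rho^2I$ and $\operatorname{tr}\Gamma\ge n\rho^2-K\rho^4=0.9n\rho^2$.

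For any estimate $w'$, the variable $\|w-w'\|^2$ has conditional mean $m\ge0.9n\rho^2$ and conditional variance at most $4\rho^2m$. Chebyshev's inequality gives
$$\mathbb P\big(\|w-w'\|^2\le n\rho^2/4\big)\le16\rho^2/m\le18/n\le0.1 .$$
Rescaling by $a/\sqrt n$ proves (c). ∎

### 3.2. A Fixed Landscape with a Moving Well

Put $p=\varepsilon/100$ and $\omega=C_1\sqrt{\log(e/\varepsilon)/d}$. By Lemma 1, we can choose the absolute constant $C_1\ge1$ so that
$$\mathbb P(|\phi-\mathbb E\phi|\ge\omega)\le p,\qquad \mathbb E(|\phi-\mathbb E\phi|-\omega)_+\le p\,\omega \tag{2}$$
for every 1-Lipschitz function $\phi$ of $v$, and also for every such function of $v_z$ given $v_s$. Set
$$r_1=8\varepsilon+d^{-1/2},\qquad B=r_1^2+\omega,\qquad \ell=200\varepsilon+8\omega .$$
Then $r_1\le1$ and $B\le\ell$. We use four auxiliary maps:

- $\psi$ truncates a real number to $[-B,B]$.
- $\Pi$ is the projection onto $3\mathbb B\subset\mathbb R^{d-1}$.
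- $\chi(s)=\min\{1,(2-4|s|/\ell)_+\}$, which is one for $|s|\le\ell/4$ and zero for $|s|\ge\ell/2$.
- $Q(z)=\|z\|^2/2$ for $\|z\|\le3$, and $Q(z)=3\|z\|-9/2$ otherwise.

Take independent copies $(h_j,\bar w_j)$, $0\le j\le T$, of $(h,\bar w)$. Replace each irregular copy by $(0,0)$. For centers $s_t$ specified later, define
$$H(z,s)=\sum_j\chi(s-j\ell)\,\psi\big(h_j(\Pi z)\big),\qquad \tilde f_t(z,s)=Q(z)+H(z,s)+\varepsilon|s-s_t| . \tag{3}$$
We call the slab $|s-j\ell|<\ell/2$ *cell $j$*. The cells are disjoint. The function $H$ is $\lambda$-Lipschitz in $z$ and 4-Lipschitz in $s$, and $|H|\le3\lambda$. Hence $\tilde f_t$ is 8-Lipschitz. Let $\tilde F_t$ be its smoothing.

**Lemma 4.** Suppose that $s_t=j\ell$ and that copy $j$ is regular. If $\|\nabla\tilde F_t(z,s)\|\le\varepsilon/20$, then $\|z+\bar\mu\bar w_j\|\le\varepsilon/8$.

*Proof.* Write $r=\|z\|$.

*Step 1: $r<2$.* The smoothing of $Q$ is convex and has gradient $z$ on $2\mathbb B$. For $r\ge2$, the derivative of $\tilde F_t$ along $z/r$ is therefore at least $2-\lambda$, which is excluded.

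Now $z+v_z\in3\mathbb B$. Lemma 3(b) and the Hessian bound give, for every cell $l$,
$$\big\|\mathbb E[\nabla h_l(z+v_z)\mid v_s]-\mu(v_s)\bar w_l\big\|\le\lambda r,\qquad \big|\mathbb E[h_l(z+v_z)\mid v_s]\big|\le2\varepsilon r+\lambda r^2 . \tag{4}$$

*Step 2: $r<r_1$.* Suppose that $r\ge r_1$, and let $e=z/r$. Given $v_s$, at most one cell $l$ contributes to $H(x+v)$, and $|\partial_eH(x+v)|\le|\langle\nabla h_l(z+v_z),e\rangle|$. This inner product is $\lambda$-Lipschitz in $v_z$. By (4) and the choice of $\lambda$,
$$\mathbb E|\partial_eH(x+v)|\le2\varepsilon+\lambda r+\frac1{8\sqrt d}\le\frac r2 .$$
Thus $\partial_e\tilde F_t\ge r/2\ge4\varepsilon$, which is excluded.

*Step 3: $r\le3\varepsilon$.* Since $r<r_1$, the conditional mean of $h_l(z+v_z)$ is at most $r_1^2$ in absolute value. By (2), given $v_s$, the truncation $\psi$ is active with probability at most $p$, and it changes the mean by at most $p\omega$. Consequently,
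$$\|\nabla_z\tilde F_t-z\|\le2\varepsilon+\lambda r+\lambda p .$$
Together with the hypothesis, this gives $r\le3\varepsilon$.

*Step 4: $|s-s_t|<\ell/8$.* By (4) and Step 3,
$$|\mathbb E\,\partial_sH(x+v)|\le\frac4\ell\,(7\varepsilon^2+p\omega)\le\frac\varepsilon4 .$$
Suppose that $|s-s_t|\ge\ell/8\ge\omega$. By (2), the last term of (3) contributes at least $\varepsilon(1-2p)\ge\varepsilon/2$ to $\partial_s\tilde F_t$ in absolute value. Then $|\partial_s\tilde F_t|\ge\varepsilon/4$, which is excluded.

*Step 5.* Outside an event of probability at most $2p$, we have $|s+v_s-j\ell|\le\ell/4$ and $|h_j(z+v_z)|<B$. In that case $\nabla_zH(x+v)=\nabla h_j(z+v_z)$. By (4),
$$\|\nabla_z\tilde F_t-z-\bar\mu\bar w_j\|\le\lambda r+4\lambda p\le0.04\,\varepsilon .$$
Hence $\|z+\bar\mu\bar w_j\|\le0.09\,\varepsilon\le\varepsilon/8$. ∎

### 3.3. Regret Bounds

Let $\nu=1$ for the local regret and $\nu=N$ for the global regret. Let $\mathcal R$ denote the corresponding minimax value.

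**Lemma 5.** Suppose that $0<\rho\le1$, $M_q\ge\rho^{-2}$, and
$$\nu\rho^2\le\frac d{600},\qquad \frac{\rho^3}{d}\Big(\rho+\sqrt{\log(e/\rho)/d}\Big)\le\frac\theta\nu . \tag{5}$$
Then $\mathcal R\ge c\rho^2/q^6$ for every $T$, even if all agents share their observations instantly.

*Proof.* Let $P=\lceil\varepsilon\ell/\theta\rceil$. Starting with $j=0$, the center $s_t$ rests at $j\ell$ for $P$ rounds and then moves to $(j+1)\ell$ in $P$ equal steps. The functions $f_t=\tilde f_t/8$ are 1-Lipschitz and have drift at most $\theta$. Also $f_1(0)=0$ and $f_1\ge-1$, so Assumption 1 holds.

For the local regret, give the agents independent landscapes. For the global regret, give them the same landscape. In either case, a landscape receives at most $\nu T$ queries.

Since $\varepsilon\le\kappa\rho$, a sufficiently small $\kappa$ ensures that
$$\varepsilon\ell\le\frac{\rho}{600}\Big(\rho+\sqrt{\log(e/\rho)/d}\Big).$$
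With (5), this gives
$$\nu P\le\nu+\frac{\nu\varepsilon\ell}\theta\le\frac d{300\rho^2}\le\frac K{10}. \tag{6}$$

Fix an agent $i$. Let $Z_j$ count all queries to cell $j$ of its landscape during the whole game. Consider a round $t$ in which the center rests at $j\ell$, and write $x_t^i=(z,s)$. We claim that
$$\mathbb P\big(\|\nabla\tilde F_t(x_t^i)\|\le\varepsilon/20\big)\le0.2+\mathbb P(Z_j>K). \tag{7}$$

To prove this, construct an estimator with oracle access to the original, unreplaced copy $j$. It generates all other randomness itself and simulates the network until $x_t^i$ is chosen. It answers each query to cell $j$ with one oracle call, as if the copy were regular. It stops if more than $K$ calls would be needed, and otherwise outputs $-z/\bar\mu$.

If copy $j$ is regular and $Z_j\le K$, the simulation agrees with the true game. If the gradient is also at most $\varepsilon/20$, Lemma 4 places the output within $\varepsilon/2$ of $\bar w_j$. Parts (a) and (c) of Lemma 3 now give (7).

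At least $T/2$ rounds are resting rounds, and each cell accounts for at most $P$ of them. By Markov's inequality and (6),
$$P\sum_j\mathbb P(Z_j>K)\le P\nu T/K\le T/10 .$$
Summing (7), the expected number of rounds with $\|\nabla\tilde F_t(x_t^i)\|>\varepsilon/20$ is at least $0.3T$. Each agent's regret, averaged over the landscapes, is therefore at least $0.3T(\varepsilon/160)^2$. Some fixed choice of landscapes attains at least the average total regret. Finally, $\varepsilon=\kappa\rho/q^3$. ∎

**Theorem 1.** Let $d\ge d_0$ and $\theta\le\nu^{-2}$, and put $\vartheta=\theta/\nu$. The following bounds hold for every graph and every $T$.

(a) If $\vartheta\ge d^{-3}\log^2d$, then $\mathcal R\ge c\,\Psi_d(\vartheta)=c\min\{1,\sqrt{d\vartheta}\}$.

(b) If $\vartheta\ge d^{-A}$ with $A>0$, then $\mathcal R\ge c_A\Psi_d(\vartheta)/\log^{1/3}d$.

(c) In all cases, $\mathcal R\ge c_d\,\vartheta^{2/3+C/d}$.

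*Proof.* We apply Lemma 5 with a small constant $\gamma>0$ in the choice of $\rho$. Each choice below satisfies $\rho^2\le\gamma d\vartheta^{2/3}\le\gamma d/\nu^2$, which gives the first condition in (5).

For (a), take $\rho^2=\gamma\Psi_d(\vartheta)\ge\gamma(\log d)/d$. Then $\rho^4/d\le\gamma^2\vartheta$ and
$$\sqrt{\log(e/\rho)/d}\le C\rho\sqrt{\log(e/\gamma)/\gamma}.$$
The second condition in (5) follows for a small absolute $\gamma$.

For (b), take $\rho^2=\gamma\Psi_d(\vartheta)/\log^{1/3}d$. Again $\rho^4/d\le\gamma^2\vartheta$. Moreover,
$$\rho^3d^{-3/2}\sqrt{\log(e/\rho)}\le C_A\gamma^{3/2}\sqrt{\log(e/\gamma)}\;\vartheta,$$
so a small $\gamma$ depending only on $A$ suffices.

In both cases $\rho^{-2}\le d^{A+1}/\gamma$, with $A=3$ in (a). Since $M_q\ge(d'/q)^q$, the choice $q=\lceil A\rceil+2$ works for all large $d$. For the finitely many remaining $d$, use that $M_q\to\infty$ as $q\to\infty$. Thus $q\le C_A$, which proves (a) and (b).

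For (c), take $\rho^2=\gamma\vartheta^{2/3+1/d}$. The left side of the second condition in (5) is at most $2\rho^3\sqrt{\log(e/\rho)}$. This is at most $\vartheta$ for a small $\gamma$ depending on $d$. Since $M_q\ge(q/d')^{d'-1}$, we may take $q=\lceil d'\rho^{-2/(d'-1)}\rceil$. Lemma 5 gives
$$\mathcal R\ge c_d\,\rho^{2+12/(d'-1)}\ge c_d\,\vartheta^{2/3+C/d}.\qquad∎$$

## 4. ORF Algorithm for Fast Drift

The local regret does not require the agents to agree. We therefore use the ORF update of [1,4] without projection or averaging, and omit the agent index.

**Algorithm 1** (ORF, run by each agent).

1. Set $x_1=x_2=0$ and $\eta=\sqrt{\theta/d}$.
2. In round $t$, draw $u_t$ uniformly from the unit sphere and observe $Y_t=f_t(x_t+u_t)$.
3. For $t\ge2$, set $x_{t+1}=x_t-\eta d\,(Y_t-Y_{t-1})u_t$.

A smoothed function can have curvature of order $\sqrt d$ in some directions. The next lemma shows that a short step in a random direction meets only constant curvature, even if its length depends on the direction.

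**Lemma 6.** Let $F$ be the smoothing of a 1-Lipschitz function $f$, and let $x$ be independent of $u$. If $\tau$ is any real random variable with $\|\tau\|_{L^8}\le\sigma$, then
$$\mathbb E\big|F(x+\tau u)-F(x)-\tau\langle\nabla F(x),u\rangle\big|\le C\sigma^2(1+\sigma\sqrt d).$$

*Proof.* By Lemma 2, uniform approximation of $f$ gives uniform approximation of $F$ and $\nabla F$. After mollifying, we may assume that $f$ is smooth.

Put $\phi(\alpha)=F(x+\alpha u)$. Let $u'$ be an independent copy of $u$, and let $y=\alpha u+u'$. Then
$$\phi''(\alpha)=d\,\mathbb E_{u'}\big[\langle\nabla f(x+y),u\rangle\langle u',u\rangle\big].$$
By Cauchy–Schwarz, $\phi''(\alpha)^2\le d\,\mathbb E_{u'}\langle\nabla f(x+y),u\rangle^2$.

Suppose that $|\alpha|\le1/2$, so that $\|y\|\ge1/2$. Given $(x,y)$, the law of $u$ is invariant under orthogonal maps that fix $y$. Hence
$$\mathbb E\langle\nabla f(x+y),u\rangle^2\le\mathbb E\frac{\langle u,y\rangle^2}{\|y\|^2}+\frac1{d-1}\le4\Big(\alpha^2+\frac1d\Big)+\frac1{d-1}.$$
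It follows that $\|\phi''(\alpha)\|_{L^2}\le C(1+|\alpha|\sqrt d)$. This also holds for $|\alpha|>1/2$, because $|\phi''|\le\sqrt d$.

The Taylor remainder is at most $\int_{\mathbb R}|\phi''(\alpha)|\,|\tau|\,\mathbf 1\{|\tau|\ge|\alpha|\}\,d\alpha$. Also,
$$\big\|\tau\mathbf 1\{|\tau|\ge|\alpha|\}\big\|_{L^2}\le\min\{\sigma,\sigma^4/|\alpha|^3\}.$$
By Cauchy–Schwarz, the expected remainder is at most
$$C\int_0^\infty(1+\alpha\sqrt d)\min\{\sigma,\sigma^4/\alpha^3\}\,d\alpha\le C\sigma^2(1+\sigma\sqrt d).\qquad∎$$

**Theorem 2.** Under Assumption 1, if $T\ge\Delta/\theta$, then Algorithm 1 satisfies
$$R^T_{\rm loc}\le CNT\min\{1,\sqrt{d\theta}\}.$$

*Proof.* Each round costs an agent at most one, so we may assume that $\theta\le1/(4d)$. Then $\eta d\le1/2$.

Let $\tau_1=0$ and $\tau_t=-\eta d(Y_t-Y_{t-1})$ for $t\ge2$. We have
$$|Y_t-Y_{t-1}|\le|\tau_{t-1}|+\theta+|f_{t-1}(x_{t-1}+u_t)-f_{t-1}(x_{t-1}+u_{t-1})| .$$
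The point $x_{t-1}$ is independent of $(u_{t-1},u_t)$. Lemma 1 therefore gives
$$\|\tau_t\|_{L^8}\le\tfrac12\|\tau_{t-1}\|_{L^8}+C\eta\sqrt d .$$
By induction, $\|\tau_t\|_{L^8}\le C\eta\sqrt d\le C/\sqrt d$.

For $t\ge2$, the conditional mean of $\tau_tu_t$ given the past is $-\eta\nabla F_t(x_t)$. By Lemma 6,
$$\mathbb EF_{t+1}(x_{t+1})\le\mathbb EF_t(x_t)+\theta-\eta\,\mathbb E\|\nabla F_t(x_t)\|^2+C\eta^2d .$$
Assumption 1 gives $F_2(0)-\inf F_{T+1}\le\Delta+2+\theta T\le4\theta T$. Summing over $t$, each agent has regret at most $1+5\theta T/\eta+C\eta dT\le CT\sqrt{d\theta}$. ∎

## 5. Distributed Variance-Reduced Algorithm for Slow Drift

For slow drift, it pays to use the same direction in two consecutive rounds. The following algorithm uses the random refresh rule of [15]. Put $b=\max\{D,1\}$, choose an integer $m\ge Nb^2$, and set
$$p=\frac bm,\qquad \eta=\frac{\sqrt{Nbp}}{4d}\le\frac1{4d}.$$
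Each sample below occupies two consecutive rounds $t,t+1$ and uses fresh independent directions $u,u'$.

**Algorithm 2** (distributed variance-reduced one-point method). All agents start from $x_1=0$. Stage $k=1,2,\dots$ proceeds as follows.

1. The stage is a *refresh* if $k=1$, and otherwise with probability $p$. If it is not a refresh, it is an *update*.
2. In a refresh, each agent forms $m$ samples $d\,[f_t^i(x_k+u)-f_{t+1}^i(x_k+u')]\,u$.
3. In an update, each agent forms $b$ samples $d\,[f_t^i(x_k+u)-f_{t+1}^i(x_{k-1}+u)]\,u$.
4. The agents spend $D$ rounds broadcasting their sample averages. Agent 1 also broadcasts the coin for the next stage.
5. In a refresh, $\tilde g_k$ is the network average of the samples. In an update, it is $\tilde g_{k-1}$ plus that average. All agents set $x_{k+1}=x_k-\eta\tilde g_k$.

The decision in stage $k$ is $x_k$, except that it is $x_{k-1}$ when $x_{k-1}+u$ is queried. Let $t_k$ be the first round of stage $k$, and define
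$$g_k=\nabla\bar F_{t_{k+1}}(x_k),\qquad e_k=\tilde g_k-g_k .$$

**Lemma 7.** Let Assumption 1 hold and $T\ge\Delta/\theta$. Suppose that every refresh uses $2m$ sampling rounds and satisfies $\mathbb E\|e_k\|^2\le\sigma^2$ given the past. Then
$$\frac{R^T_{\rm glob}}{NT}\le C\Big(\frac mT+\sigma^2+dm^2\theta^2+d\theta\sqrt{m/N}\Big).$$

*Proof.* The bound is trivial unless $m\le T$ and $d\theta\sqrt{m/N}\le1$, so assume both. Every stage lasts at least $2b$ rounds. An update lasts at most $3b$ rounds, and a refresh at most $3m$. Thus $J=\lceil T/(2b)\rceil$ stages cover the horizon, and $\mathbb Et_{J+1}\le CT$.

*Estimation error.* Condition on the past and on stage $k$ being an update. By Lemma 2, the mean of $\tilde g_k-\tilde g_{k-1}$ differs from $g_k-g_{k-1}$ by at most $6b\sqrt d\,\theta$. The $Nb$ samples are independent, and each has norm at most $d(\eta\|\tilde g_{k-1}\|+\theta)$.

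Write $E_k=\mathbb E\|e_k\|^2$ and $V_k=\mathbb E\|\tilde g_k\|^2$. Young's inequality with parameter $p/2$ gives, for $k\ge2$,
$$E_k\le\Big(1-\frac p2\Big)E_{k-1}+p\sigma^2+\frac{108\,b^2d\theta^2}{p}+\frac{2d^2(\eta^2V_{k-1}+\theta^2)}{Nb}.$$
Sum this inequality, using $E_1\le\sigma^2$, $1/p\le2J$ and the value of $\eta$. The result is
$$\sum_{k\le J}E_k\le CJ\Lambda+\frac14\sum_{k\le J}V_k,\qquad \Lambda:=\sigma^2+dm^2\theta^2+\frac{d^2\theta^2m}N . \tag{8}$$

*Descent.* The gradient of $\bar F_t$ is $\sqrt d$-Lipschitz, and $\eta\le1/(2\sqrt d)$. Hence
$$\bar F_{t_{k+1}}(x_{k+1})\le\bar F_{t_k}(x_k)+\theta(t_{k+1}-t_k)-\frac\eta2\|g_k\|^2-\frac\eta4\|\tilde g_k\|^2+\frac\eta2\|e_k\|^2 .$$
Also $\bar F_1(0)-\inf\bar F_{t_{J+1}}\le\Delta+1+\theta t_{J+1}$. Summing and applying (8), we obtain
$$\sum_{k\le J}\mathbb E\|g_k\|^2\le C\theta T/\eta+CJ\Lambda . \tag{9}$$

*From stages to rounds.* The point $x_1$ is the decision in at most $4m$ rounds. For $k\ge2$, the coin of stage $k$ is independent of $(x_k,t_k)$. Given this pair, $x_k$ is therefore the decision in at most $3b+3pm+b=7b$ rounds in expectation. All these rounds, and also $t_{k+1}$, lie within $6m$ rounds of $t_k$.

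Use Lemma 2 to compare the gradients in these rounds with $\nabla\bar F_{t_k}(x_k)$, and then to compare that vector with $g_k$. The expected cost of $x_k$ to each agent is at most $Cb(\mathbb E\|g_k\|^2+dm^2\theta^2)$. The claim now follows from (9), $bJ\le CT$ and $b/\eta=4d\sqrt{m/N}$. ∎

**Theorem 3.** Let Assumption 1 hold and $T\ge\Delta/\theta$.

(a) If $\theta\le N^{-2}b^{-3}$ and $T\ge N^{1/3}\theta^{-4/3}$, then $\mathcal R_{\rm glob}\le Cd(\theta/N)^{2/3}$.

(b) If $T\ge\theta^{-4/3}$, then $\mathcal R_{\rm loc}\le\min\{Cd\theta^{2/3},\ C_d\,\theta^{(2d+2)/(3d+1)}\}$.

*Proof.* (a) A refresh sample has mean $\nabla F_t^i(x_k)$. By Lemma 1, its second moment is at most $C(d+d^2\theta^2)$. By Lemma 2, the bias of $\tilde g_k$ is at most $3m\sqrt d\,\theta$. So we can take
$$\sigma^2=C\Big(\frac{d+d^2\theta^2}{Nm}+dm^2\theta^2\Big).$$
Choose $m=\lceil N^{-1/3}\theta^{-2/3}\rceil$, which is at least $Nb^2$. We may assume that $d(\theta/N)^{2/3}\le1$. Every term in Lemma 7 is then at most $Cd(\theta/N)^{2/3}$.

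(b) Each agent runs Algorithm 2 alone, with $N=b=1$. Part (a) gives the first bound.

For the second bound, we stratify the refresh. The unit sphere has a partition into $m$ sets of equal measure and diameter at most $C_dm^{-1/(d-1)}$ [18]. Draw the direction $u$ of the $l$-th sample uniformly from the $l$-th set, and replace $u'$ by a fixed unit vector $e$.

Replacing all objectives in this refresh by $f=f_{t_{k+1}}$ changes the estimate by at most $6dm\theta$. After this replacement the estimate is unbiased for $g_k$. The integrand $u\mapsto d[f(x_k+u)-f(x_k+e)]u$ is $3d$-Lipschitz, so the variance is at most $C_dm^{-1-2/(d-1)}$. Thus we can take
$$\sigma^2=C_d\big(m^{-(d+1)/(d-1)}+m^2\theta^2\big).$$
With $m=\lceil\theta^{-2(d-1)/(3d+1)}\rceil$, every term in Lemma 7 is at most $C_d\theta^{(2d+2)/(3d+1)}$. ∎

Combining Theorems 1–3 gives the announced characterization.

**Corollary 1.** Let $d\ge d_0$ and $T\ge\max\{\Delta/\theta,\theta^{-4/3}\}$.

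(a) If $\theta\ge d^{-A}$, then
$$\frac{c_A\Psi_d(\theta)}{\log^{1/3}d}\le\mathcal R_{\rm loc}\le C\Psi_d(\theta).$$

(b) If $\theta\ge d^{-3}\log^2d$, then $\mathcal R_{\rm loc}$ is of order $\min\{1,\sqrt{d\theta}\}$, and Algorithm 1 is minimax optimal up to an absolute constant.

(c) If $Nd^{-A}\le\theta\le\min\{Nd^{-3},N^{-2}b^{-3}\}$ and $T\ge N^{1/3}\theta^{-4/3}$, then
$$\frac{c_A\,d(\theta/N)^{2/3}}{\log^{1/3}d}\le\mathcal R_{\rm glob}\le Cd(\theta/N)^{2/3}.$$

(d) If $\Theta_T=N\sqrt T$, then the minimax local regret satisfies
$$c_dNT^{\frac23-\frac Cd}\le NT\,\mathcal R_{\rm loc}\le C_dNT^{\frac23-\frac2{9d+3}} .$$

## 6. Conclusion

For unconstrained Lipschitz objectives in high dimension, polynomially small drift and long horizons, we determined the minimax smoothed-gradient regret of one-point algorithms up to $O(\log^{1/3}d)$. Residual feedback is optimal when the normalized drift is at least $d^{-3}\log^2d$. Below $d^{-3}$ the rate becomes $d\theta^{2/3}$. Communication cannot improve these rates for the local regret, but for sufficiently slow drift it improves the global regret by a factor $N^{2/3}$.

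The logarithmic factor and the exact exponent in a fixed dimension remain open. The lower bound relies on the moving term, so it does not determine the query complexity for a fixed objective.
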